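# Derivative-free stochastic bilevel optimization: the price of inexact lower level solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free methods for bilevel learning see the upper level objective only through approximate lower level solutions. Existing guarantees for $(\varepsilon,\delta)$-Goldstein stationarity in dimension $n$ need an evaluation error $\beta=O(\varepsilon\delta/\sqrt n)$, and they call the solver at hyperparameters that may be infeasible. We go past both restrictions. Let $\lambda=\beta/(\varepsilon\delta)$ lie below a threshold that does not depend on $n$. Up to polynomial factors, the number of lower level solves needed is $\exp(\Theta(n\lambda^2))$ if queries are unrestricted, and $\exp(\Theta(n\lambda))$ if they must be feasible. The feasible method works for every closed convex regularizer whose domain has an interior point, and its cost does not depend on the shape of that domain. For $\lambda=O(1/n)$, with bounded Lipschitz moduli and errors, it needs $\tilde O(n\delta^{-1}\varepsilon^{-3})$ solves, which matches the best rate for exact, unrestricted queries up to logarithms.

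## 1 Introduction

Learning the hyperparameters $y\in\mathbb R^n$ of a variational reconstruction method from data $\xi=(\xi_1,\xi_2)$ leads to the stochastic bilevel problem

$$\min_y\ \Psi(y):=h(y)+r(y),\qquad h(y):=\mathbb E\,F(x^*(y,\xi_2),\xi_1),\tag{1.1}$$

$$x^*(y,\xi_2):=\arg\min_x\{g(x,y,\xi_2)+r_2(x)\}.$$

The regularizer $r$ is convex and may encode constraints. The hyperobjective $h$ is Lipschitz, but in general neither smooth nor convex.

Staudigl, Weissmann and van Leeuwen [19] solve (1.1) by a zeroth-order proximal gradient method. Their Theorem 7.1 makes the residual $\operatorname{dist}(0,\partial^\delta h(y)+\partial r(y))$ at most $\varepsilon$ in root mean square, where $\partial^\delta$ is the Goldstein subdifferential. It assumes that $\operatorname{dom}r$ is bounded and uses $\tilde O(\delta^{-2}\varepsilon^{-4})$ iterations, hence $\tilde O(\delta^{-3}\varepsilon^{-6})$ exact lower level solves.

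### 1.1 Challenges and related literature

Two difficulties remain. First, a numerical solver perturbs the values of $h$ by an error of size $\beta$. This error may be biased and discontinuous in $y$, so it can create spurious local minima. Second, the lower level problem may be well posed only on $\operatorname{int}\operatorname{dom}r$, which is all that [19, Assumption 5] provides. Randomized smoothing evaluates $h$ outside this set.

**Zeroth-order stochastic optimization.** With exact values and $r=0$, Kornowski and Shamir [11] obtain $O(n\delta^{-1}\varepsilon^{-3})$ queries from the online-to-nonconvex conversion of [7]. Li, Tsuchiya and Yamanishi [14] prove this rate for general $r$. Buzaglo and Kornowski [3] prove it for constraints, up to a logarithm. The rate is optimal in each parameter separately.

**Inexact lower level solutions.** The inexact bound [19, Theorem 5.6] contains a term of order $n\beta^2/\eta^2$, and the smoothing parameter satisfies $\eta\le\delta/\sqrt n$. It therefore needs $\beta\lesssim\varepsilon\delta/n$. Pougkakiotis and Kalogerias [15] treat inexact values at the rate $O(n^{3/2}\delta^{-1}\varepsilon^{-4})$. The closest work is by Ebner, Staudigl, Tran-Dinh and Weissmann [8]. For finite sums they allow $\beta\lesssim\varepsilon\delta/\sqrt n$, with leading cost $n^{3/2}\delta^{-1}\varepsilon^{-10/3}$. All these methods may query infeasible points.

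Error thresholds for polynomial algorithms are known for convex minimization [2, 16, 18] and for smooth non-convex problems [10]. Our lower bounds use their device of hiding the objective under the error.

**Sampling methods.** Our basic step is the proximal sampler [13]. Its implementation from stochastic function values follows [9], and the Poisson rejection rule follows [5]. Bounding Fisher information by entropy dissipation comes from [1, 6]. The robustness of Gibbs dynamics to bounded errors is used in [2, 20], and [20] certifies escape from non-stationary regions of smooth functions by vector fields. The potential in Section 6.2 is a variational form of the local entropy of [4].

The new ingredients are Lemmas 4.1, 5.1 and 6.2 and Proposition 5.2. They turn small Fisher information for the *perturbed* objective into composite Goldstein stationarity for the *true* one.

### 1.2 Main contributions and outline

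Let $L$ bound the Lipschitz modulus in $L^p$, with $p\ge2$, and let $\Delta$ bound the initial gap. Put

$$\lambda:=\frac{\beta}{\varepsilon\delta},\qquad N_0:=\frac{nL^2(\Delta+L\delta)}{\delta\varepsilon^3}.$$

1. With feasible queries only, $\tilde O\big(N_0(L/\varepsilon)^{2/p}\big)\,e^{O(n\lambda)}$ solves suffice for all $\lambda\le1/128$ (Theorem 5.3). The domain may be unbounded or arbitrarily thin.
2. With unrestricted queries, $\operatorname{poly}(N_0)\,e^{O(n\lambda^2)}$ solves suffice for all $\lambda\le2^{-13}\varepsilon/L$ (Theorem 6.3). For $\lambda\le1/(8\sqrt n)$ the cost is $O(N_0)$. This last fact improves the rate of [8], but it is a short consequence of [14].
3. Both exponents are optimal up to universal constants (Theorem 7.1). In the ranges of Corollary 7.2, the largest error tolerable with $Q$ solves is therefore of order $\varepsilon\delta\sqrt{\log Q/n}$ for unrestricted queries and $\varepsilon\delta\log Q/n$ for feasible ones.

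Theorems 5.3 and 6.3 hold with constant probability, whereas the bound of [19] is in mean square. We count only lower level solves. Computations involving only the known function $r$ are not charged.

Sections 2 and 3 fix the setting, and Section 4 describes the sampling step. Sections 5 and 6 prove the upper bounds, and Section 7 the lower bounds. Three technical proofs are deferred to Appendix A.

## 2 Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(y,\delta)$ for the closed ball, $\|\cdot\|_p$ for the $L^p$ norm and $\sigma_G$ for the support function of a set $G$. The letters $c,C$ denote positive universal constants that may change from line to line.

For a closed convex proper function $\varphi$ and $\tau>0$, the map $P=\operatorname{prox}_{\tau\varphi}$ is non-expansive. The Moreau envelope $R(z)=\min_x\{\varphi(x)+|x-z|^2/(2\tau)\}$ is convex, $\nabla R$ is $\tau^{-1}$-Lipschitz, and $\nabla R(z)\in\partial\varphi(P(z))$.

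We use three standard inequalities. If $q$ has a log-concave density with respect to $\mathsf N(z,s^2I)$ and $f$ is 1-Lipschitz, then [12]

$$\mathbb E_q\,e^{t(f-\mathbb E_qf)}\le e^{t^2s^2/2}\qquad(t\in\mathbb R).\tag{2.1}$$

The Donsker–Varadhan inequality is

$$\mathbb E_\mu f\le \mathrm{KL}(\mu\|\pi)+\log\mathbb E_\pi e^f.\tag{2.2}$$

For centered i.i.d. variables and $2\le p<\infty$, the Marcinkiewicz–Zygmund inequality gives

$$\Big\|\tfrac1m\textstyle\sum_{i\le m}X_i\Big\|_p\le C\sqrt{p/m}\,\|X_1\|_p.\tag{2.3}$$

## 3 Problem Formulation

### 3.1 The hyperobjective program

Queries are allowed in a set $\mathcal D$. In the *unrestricted model*, $\mathcal D=\mathbb R^n$. In the *feasible model*, $\mathcal D=\operatorname{int}\operatorname{dom}r\ne\emptyset$. Fix $p\in[2,\infty]$ and put $H(y,\xi):=F(x^*(y,\xi_2),\xi_1)$.

**Assumption 1.** $H$ is jointly measurable and integrable in $\xi$. The map $H(\cdot,\xi)$ is Lipschitz on $\mathcal D$, and $\|\operatorname{lip}H(\cdot,\xi)\|_p\le L$.

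Thus $h$ is $L$-Lipschitz and extends continuously to $\overline{\mathcal D}$. The case $p=2$ is the moment assumption of [19].

**Assumption 2.** $r$ is closed, convex and proper. A point $y_0\in\operatorname{dom}r$ with $\Psi(y_0)-\inf\Psi\le\Delta$ is given.

**Assumption 3.** A lower level solve at $(y,\xi)$ returns a jointly measurable value $\tilde H(y,\xi)$, and $\|\tilde H(y,\xi)-H(y,\xi)\|_p\le\beta$ for all $y\in\mathcal D$.

If $F$ is $L_F$-Lipschitz in $x$, a $(\beta/L_F)$-optimal solver in the sense of [19, Definition 4.6] satisfies Assumption 3. We set $\tilde h:=\mathbb E\tilde H(\cdot,\xi)$, so that $|\tilde h-h|\le\beta$. The parameters are known to the algorithm, and $0<\varepsilon\le L$. Our methods use each sample $\xi$ at two points only.

### 3.2 Approximate stationarity conditions

With $\partial_C$ the Clarke subdifferential, define

$$\partial^\delta h(y):=\overline{\operatorname{conv}}\bigcup_{x\in\mathcal D\cap\mathbb B(y,\delta)}\partial_Ch(x),$$

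$$S_{\varepsilon,\delta}:=\{y\in\operatorname{dom}r:\operatorname{dist}(0,\partial^\delta h(y)+\partial r(y))\le\varepsilon\}.$$

For $\mathcal D=\mathbb R^n$, the set $\partial^\delta h$ is the Goldstein subdifferential. In the feasible model it is contained in the Goldstein subdifferential of every Lipschitz extension of $h$.

**Definition 3.1.** An algorithm *solves the problem* if its output satisfies $\operatorname{dist}(\hat y,S_{\varepsilon,\delta})\le\delta$ with probability at least $3/4$.

As in [19, Definition 3.3], this measures the distance to the approximately stationary set. Our unrestricted methods return a point of $S_{\varepsilon,\delta}$ itself.

That is impossible in the feasible model when $\beta>0$. On $[0,\beta/(2\varepsilon)]$, the zero oracle is admissible for both functions $h(y)=\pm2\varepsilon y$, and their sets $S_{\varepsilon,\delta}$ are opposite endpoints.

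## 4 Derivative-free proximal sampling

Let $\varphi$ be closed, convex and proper, with $\emptyset\ne\operatorname{int}\operatorname{dom}\varphi\subset\mathcal D$. It will be $r$ in Section 5 and a quadratic in Section 6.

Choose a temperature $T>0$, an accuracy $\zeta\in(0,1/e]$ and a step $s$ with

$$0<s\le \frac{T}{L\sqrt\ell},\qquad \ell:=\log(1/\zeta).\tag{4.1}$$

With $C_0$ a large universal constant, set

$$\tau:=s^2/T,\quad b:=\beta/T,\quad\Lambda:=C_0(1+b),\quad \bar p:=\min\{p,2\ell\},\quad m:=\lceil\bar p\,\zeta^{-2/\bar p}\rceil.$$

Note that $Ls\le T$, $\tau L^2\le T$ and $m\le C\ell\zeta^{-2/p}$.

### 4.1 Gibbs smoothing of the implicit function

For $z\in\mathbb R^n$ define the probability densities

$$q_z(x)\propto e^{-\varphi(x)/T-|x-z|^2/(2s^2)},\qquad \pi_z\propto e^{-h/T}q_z,\qquad\tilde\pi_z\propto e^{-\tilde h/T}q_z,$$

and the smooth function

$$U(z):=-T\log\int e^{-(h+\varphi)(x)/T-|x-z|^2/(2s^2)}\,dx.$$

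Define $\tilde U$ in the same way from $\tilde h$. Then $|U-\tilde U|\le\beta$ and $\nabla U(z)=\mathbb E_{\pi_z}[z-x]/\tau$. Let $P$ and $R$ be as in Section 2.

**Lemma 4.1.** For all $z,v\in\mathbb R^n$,

$$\mathbb E_{\pi_z}|x-P(z)|^2\le3ns^2,\tag{4.2}$$

$$\langle\nabla U(z),v\rangle\le\mathbb E_{\pi_z}\langle\nabla h,v\rangle+R(z+v)-R(z)+(n+\tfrac12)T.\tag{4.3}$$

*Proof.* See Appendix A.1. ∎

### 4.2 The algorithmic scheme

Let $[t]_\Lambda$ be the projection of $t$ onto $[-\Lambda,\Lambda]$.

> **Algorithm 1 (one step from a point $x^-$).**
>
> 1. Draw $z\sim\mathsf N(x^-,s^2I)$.
> 2. Draw $x\sim q_z$ and $J\sim\mathrm{Poisson}(2\Lambda)$.
> 3. For $j\le J$, using fresh independent $\xi_{ij}$ and $x'_{ij}\sim q_z$, compute
> $$D_j=\frac1{mT}\sum_{i\le m}\big(\tilde H(x,\xi_{ij})-\tilde H(x'_{ij},\xi_{ij})\big).$$
> 4. With probability $\prod_{j\le J}\frac12(1-[D_j]_\Lambda/\Lambda)$, return $x$. Otherwise go to step 2.

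Every query point is a draw from $q_z$, so it lies almost surely in $\operatorname{int}\operatorname{dom}\varphi$. For box constraints or an $\ell_1$ penalty, $q_z$ is a product of one-dimensional laws.

### 4.3 Properties of the scheme with inexact lower level solutions

**Lemma 4.2.** Algorithm 1 uses at most $4\Lambda e^{2\Lambda}m$ solves in expectation. The law $\hat\pi_z$ of its output given $z$ satisfies $\mathrm{KL}(\hat\pi_z\|\tilde\pi_z)\le e^{C\Lambda}\zeta^2$.

*Proof.* See Appendix A.2. ∎

Suppose that $\tilde\pi\propto e^{-(\tilde h+\varphi)/T}$ is a probability density. Let $x^-\sim\mu$ with $\mathrm{KL}(\mu\|\tilde\pi)<\infty$. Let $\nu$ be the density of $z$ and $\mu^+$ the law of the output. The relative Fisher information is

$$I(\nu):=\int|\nabla\log\nu+\nabla\tilde U/T|^2\,d\nu.$$

**Lemma 4.3.** We have

$$\frac{s^2}{C\Lambda}I(\nu)\le\mathrm{KL}(\mu\|\tilde\pi)-\mathrm{KL}(\mu^+\|\tilde\pi)+e^{C\Lambda}\zeta^2.$$

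*Proof.* See Appendix A.3. ∎

We pass from $\tilde U$ to $U$ by a Holley–Stroock change of measure, which avoids comparing their gradients. Let $\|\cdot\|_U$ be the norm of $L^2(e^{-U/T}dz)$. Put $\psi:=(\nu e^{\tilde U/T})^{1/2}$ and $\nu':=\psi^2e^{-U/T}$. Then

$$e^{-b}\nu\le\nu'\le e^b\nu,\qquad\|\psi\|_U^2\le e^b,\qquad\|\nabla\psi\|_U^2\le e^bI(\nu)/4.\tag{4.4}$$

For a compactly supported Lipschitz function $f$ and a bounded Lipschitz vector field $V$, integration by parts gives

$$\Big|\int f^2\Big(\operatorname{div}V-\frac{\langle\nabla U,V\rangle}T\Big)e^{-U/T}dz\Big|\le2\sup|V|\;\|f\|_U\|\nabla f\|_U.\tag{4.5}$$

## 5 Complexity analysis with feasible queries

In this section

$$\varphi=r,\qquad T=\frac{\varepsilon\delta}{80n},\qquad d(z):=\operatorname{dist}(P(z),S_{\varepsilon,4\delta}).$$

Thus $b=80n\lambda$, and $d$ is 1-Lipschitz (or identically $+\infty$). Away from stationary points, there is a descent field for $U$ that contracts volume only mildly.

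**Lemma 5.1.** If $d(z_0)>2\delta$, there is a Lipschitz field $V$ with $|V|\le\delta$ such that

$$\operatorname{div}V-\langle\nabla U,V\rangle/T\ge74n\quad\text{a.e. on }\mathbb B(z_0,\delta).$$

*Proof.* Let $G=\partial^{2\delta}h(P(z_0))$, a nonempty compact convex subset of $\mathbb B(0,L)$. Let $A(v)=\sigma_G(v)+\frac\varepsilon{2\delta}|v|^2$ for $|v|\le\delta$, and $A(v)=+\infty$ otherwise. Define

$$V(z):=\arg\min_v\{A(v)+R(z+v)\},\qquad W(z):=\nabla R(z+V(z)).$$

Then $-W\in\partial A(V)$. Both fields are Lipschitz, because $A$ is strongly convex and $\nabla R$ is Lipschitz. Moreover, $W$ is the gradient of the convex function $z\mapsto\min_v\{A(v)+R(z+v)\}$.

*Divergence.* At almost every $z$ the Jacobians $J=DV$ and $M=DW$ exist, and $M$ is symmetric positive semidefinite. Monotonicity of $\nabla R$ and strong monotonicity of $\partial A$ give, for real $u$,

$$\langle Mu,u+Ju\rangle\ge0,\qquad\langle Mu,Ju\rangle\le-\tfrac\varepsilon\delta|Ju|^2.$$

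Let $Ju=\alpha u$ with $u\in\mathbb C^n\setminus\{0\}$, and apply these inequalities to the real and imaginary parts of $u$. The first gives $(1+\operatorname{Re}\alpha)\,u^*Mu\ge0$. If $u^*Mu=0$, then $Mu=0$, and the second gives $\alpha=0$. In both cases $\operatorname{Re}\alpha\ge-1$. Hence $\operatorname{div}V\ge-n$.

*Descent.* Let $z\in\mathbb B(z_0,\delta)$ and $y=P(z+V(z))$. Then $|y-P(z_0)|\le2\delta$, so $G\subset\partial^{4\delta}h(y)$. Also $W(z)\in\partial r(y)$.

If $|V(z)|<\delta$, optimality gives $0\in G+\frac\varepsilon\delta V(z)+W(z)$. Then $y\in S_{\varepsilon,4\delta}$, contrary to $d(z_0)>2\delta$. Therefore $|V(z)|=\delta$. Comparing with $v=0$ and using strong convexity,

$$\sigma_G(V)+R(z+V)-R(z)\le-\varepsilon\delta.$$

We have $\nabla h(x)\in G$ whenever $|x-P(z)|\le\delta$. By (4.2) and Markov's inequality, the opposite event has $\pi_z$-probability at most $\sqrt{3n}\,s/\delta$. Hence

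$$\mathbb E_{\pi_z}\langle\nabla h,V\rangle\le\sigma_G(V)+2\sqrt{3n}\,Ls.$$

Now (4.3) gives $\langle\nabla U,V\rangle\le-\varepsilon\delta+5nT=-75nT$. ∎

**Proposition 5.2.** If $\lambda\le1/16$, then

$$\nu\{d\ge4\delta\}\le32e^{2b}\,T^2I(\nu)/\varepsilon^2+10^{-4}.$$

*Proof.* Let $f$ be locally Lipschitz and vanish on $\{d\le3\delta\}$, with $\|f\|_U<\infty$. Let $\chi(u)=(\delta-|u|)_+$. A direct computation gives

$$\frac{\int|\nabla\chi|^2}{\int\chi^2}=\frac{(n+1)(n+2)}{2\delta^2}\le\frac{4n^2}{\delta^2}.$$

If $f_{z_0}:=f\chi(\cdot-z_0)$ is not identically zero, then $d(z_0)>2\delta$. Lemma 5.1 and (4.5) therefore give $\|\nabla f_{z_0}\|_U\ge(37n/\delta)\|f_{z_0}\|_U$ for every $z_0$. Taking $L^2(dz_0)$ norms and using the triangle inequality,

$$\|\nabla f\|_U\ge\frac{35n}\delta\|f\|_U\ge\frac{20n}\delta\|f\|_U.\tag{5.1}$$

We now use an exponential weight, as in Agmon's estimates. Let $\vartheta=(e^{10n}-1)^{-1}$. Put $\theta(t)=\vartheta(e^{10n(t-3\delta)/\delta}-1)$ on $[3\delta,4\delta]$, with $\theta=0$ to the left and $\theta=1$ to the right. Then

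$$|\nabla(\theta\circ d)|\le\frac{10n}\delta(\theta\circ d+\vartheta)\quad\text{a.e.}$$

Apply (5.1) to $f=\psi\cdot(\theta\circ d)$ and absorb the term containing $\|f\|_U$. This gives

$$\|f\|_U\le\frac\delta{10n}\|\nabla\psi\|_U+\vartheta\|\psi\|_U.$$

By (4.4),

$$\nu\{d\ge4\delta\}^{1/2}\le e^{b/2}\|f\|_U\le e^b\big(4T\sqrt{I(\nu)}/\varepsilon+\vartheta\big).$$

Since $b\le5n$, we have $2e^{2b}\vartheta^2\le10^{-4}$. ∎

**Theorem 5.3.** Let Assumptions 1–3 hold in the feasible model, and let $\lambda\le1/128$. Then the problem can be solved with at most

$$C\,e^{Cn\lambda}\;\frac{nL^2(\Delta+L\delta)}{\delta\varepsilon^3}\,\Big(\frac L\varepsilon\Big)^{2/p}\log^3\frac{4L}\varepsilon$$

lower level solves, all at points of $\operatorname{int}\operatorname{dom}r$.

*Proof.* It suffices to find, for $\lambda\le1/16$, a point within $4\delta$ of $S_{2\varepsilon,4\delta}$. The theorem then follows on replacing $(\varepsilon,\delta)$ by $(\varepsilon/2,\delta/4)$.

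Add $\varepsilon|y-y_0|$ to $H$ and $\tilde H$, and double $L$. The set $S_{\varepsilon,4\delta}$ of the new problem lies in the set $S_{2\varepsilon,4\delta}$ of the old one. Normalize $y_0=0$ and $h(0)=r(0)=0$; additive constants do not affect the method. Then $\Psi(x)\ge\varepsilon|x|-\Delta$.

*The method.* Draw an initial point from

$$\mu_0=Z_0^{-1}e^{-(r(x)+2L|x|)/T}.$$

This is a probability density because $r(x)\ge-\Delta-L|x|$. Apply Algorithm 1 $N$ times with $s=T/(L\sqrt\ell)$, and let $z_1,\dots,z_N$ be the points drawn in its first step. Return $\hat y=P(z_\kappa)$, with $\kappa$ uniform on $\{1,\dots,N\}$.

*Initial entropy.* With $t=\varepsilon/(4L)$, convexity of $r$ gives

$$\begin{aligned}\Psi(x)&\ge t\Psi(x)+(1-t)(\varepsilon|x|-\Delta)\\&\ge tr(x)+\tfrac\varepsilon2|x|-\Delta\ \ge\ r(tx)+2L|tx|-\Delta.\end{aligned}$$

Hence $\int e^{-\Psi/T}\le e^{\Delta/T}t^{-n}Z_0$. In particular, $\tilde\pi$ is well defined. Since $\tilde h(x)\le L|x|+\beta$, we get $\mu_0/\tilde\pi\le e^{2b+\Delta/T}t^{-n}$. Therefore

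$$\mathrm{KL}(\mu_0\|\tilde\pi)\le K_0:=Cn(\Delta+L\delta)/(\varepsilon\delta).$$

*Failure probability.* Sum Lemma 4.3 over the $N$ steps and apply Proposition 5.2. Since $T^2/s^2=L^2\ell$,

$$\mathbb P\{d(z_\kappa)\ge4\delta\}\le10^{-4}+e^{C\Lambda}\,\ell\,\frac{L^2}{\varepsilon^2}\Big(\frac{K_0}N+\zeta^2\Big).$$

Let $\ell_0=\log(4L/\varepsilon)$. For a large constant $C'$, choose

$$\zeta=e^{-C'\Lambda}\frac{\varepsilon}{L\ell_0},\qquad N=\Big\lceil e^{C'\Lambda}\ell_0K_0\frac{L^2}{\varepsilon^2}\Big\rceil.$$

Then $\ell\le C'\Lambda+2\ell_0$, and the failure probability is at most $1/8$.

*Cost.* We have $m\le e^{C\Lambda}\ell_0^2(L/\varepsilon)^{2/p}$, $K_0L^2/\varepsilon^2\le CN_0$ and $\Lambda\le C(1+n\lambda)$. By Lemma 4.2, the expected number of solves has the stated order. Stopping at eight times this bound adds at most $1/8$ to the failure probability. ∎

## 6 Complexity analysis with unrestricted queries

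### 6.1 Small lower level errors

**Proposition 6.1.** If $\mathcal D=\mathbb R^n$ and $\lambda\le1/(8\sqrt n)$, then $CN_0$ solves give a point of $S_{\varepsilon,\delta}$ with probability at least $3/4$.

*Proof.* We use the first-order theorem of [14, Section 4.2]. Let $f$ be differentiable and locally Lipschitz, with unbiased stochastic gradients of second moment at most $\Gamma^2$. Let $f+r$ have initial gap at most $\Delta'$, and let $\varepsilon'\le\min\{\Gamma,\Delta'/\delta'\}$. Then $O(\Delta'\Gamma^2/(\delta'\varepsilon'^3))$ stochastic gradients produce $\hat y$ with

$$\mathbb E\min_{g\in\partial^{\delta'}f(\hat y)}\gamma^{-1}|\hat y-\operatorname{prox}_{\gamma r}(\hat y-\gamma g)|\le\varepsilon'\quad\text{for all }\gamma>0.$$

As $\gamma\downarrow0$, the expression being minimized increases to $\operatorname{dist}(-g,\partial r(\hat y))$. Compactness and monotone convergence give $\mathbb E\operatorname{dist}(0,\partial^{\delta'}f(\hat y)+\partial r(\hat y))\le\varepsilon'$.

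Let $\rho=\delta/4$, and obtain $f\in C^1$ by averaging $\tilde h$ twice over balls of radius $\rho$. With $u$ uniform in the unit ball and $w$ uniform on the unit sphere,

$$\frac n{2\rho}\big(\tilde H(y+\rho u+\rho w,\xi)-\tilde H(y+\rho u-\rho w,\xi)\big)w$$

is unbiased for $\nabla f(y)$. With $H$ in place of $\tilde H$, its second moment is at most $CnL^2$ [17]. The error contributes at most $2n^2\beta^2/\rho^2\le nL^2$. So we may take $\Gamma^2=CnL^2$.

For unit $v$ we have $\mathbb E|\langle w,v\rangle|\le n^{-1/2}$. Hence $\tilde h-h$ contributes at most $\sqrt n\beta/\rho\le\varepsilon/2$ to $\nabla f$, and

$$\partial^{\delta/2}f(y)\subset\partial^\delta h(y)+\mathbb B(0,\varepsilon/2).$$

Take $\delta'=\delta/2$, $\varepsilon'=\varepsilon/8$ and $\Delta'=\Delta+2L\delta$, and apply Markov's inequality. ∎

### 6.2 Large lower level errors

For $\lambda\gg n^{-1/2}$, the bias of this estimator can exceed $\varepsilon$. We instead run Algorithm 1 in a quadratic well around a center $y$, and recover a Goldstein subgradient from the mean displacement.

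Assume $1/(8\sqrt n)\le\lambda\le2^{-13}\varepsilon/L$, and set

$$b=2^{16}n\lambda^2,\qquad T=\frac\beta b,\qquad\eta=\frac\delta{8\sqrt n},$$

$$s=\min\Big\{\frac T{L\sqrt\ell},\frac{\eta e^{-b}}{3n^{1/4}}\Big\},\qquad\gamma=\frac{\eta^2-s^2}T.$$

These choices give

$$1\le b\le n,\quad \eta\varepsilon=32T\sqrt b,\quad \frac{\eta L}T\le\sqrt n,\quad \gamma L\le\sqrt n\,\eta,\quad\gamma\ge\frac{\eta^2}{2T}.\tag{6.1}$$

**Lemma 6.2.** Let $\varphi(x)=|x-y|^2/(2\gamma)$, let $\mu,\nu$ be as in Section 4.3, and let $\bar x$ be their common mean. If $\eta^2I(\nu)\le e^{-4b}$, then

$$\operatorname{dist}\big((y-\bar x)/\gamma,\ \partial^\delta h(y)\big)\le\varepsilon/2.$$

*Proof.* Let $g(z)=\mathbb E_{\pi_z}\nabla h$. Integration by parts in $x$ gives $\mathbb E_{\pi_z}[\nabla h+(x-y)/\gamma+(x-z)/\tau]=0$. Since $(\gamma+\tau)T=\eta^2$, it follows that

$$\nabla U(z)/T=(z-y+\gamma g(z))/\eta^2.$$

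By (2.2), $\nu$ has a finite second moment, so (4.5) extends to $f=\psi$ by cutoff. Together with (4.4), this gives for every Lipschitz field with $|V|\le1$

$$\int\big(\eta^{-1}\langle z-y+\gamma g,V\rangle-\eta\operatorname{div}V\big)\,d\nu'\le e^b\eta\sqrt{I(\nu)}\le e^{-b}.\tag{6.2}$$

For $a\ge1$, the function $\theta(t)=\min\{1,e^{a(t-2a)}\}$ satisfies

$$t\theta-\theta'\ge(t-a)\theta\ge(t-a)\mathbf 1_{\{t\ge2a\}}-e^{-a^2}.\tag{6.3}$$

*A radial field.* Let $\varrho=(|z-y|^2+n\eta^2)^{1/2}$, $t=\varrho/\eta-3\sqrt n$, $a=2\sqrt n$ and $V=\theta(t)\nabla\varrho$. Then

$$\eta\operatorname{div}V\le\theta'+\sqrt n\,\theta,\qquad\langle z-y+\gamma g,\nabla\varrho\rangle\ge\varrho-2\sqrt n\,\eta.$$

So the integrand in (6.2) is at least $t\theta-\theta'$. Since $|z-y|\ge7\delta/8$ implies $t\ge2a$, (6.3) yields

$$2\sqrt n\;\nu'\{|z-y|\ge7\delta/8\}\le e^{-b}+e^{b-4n}\le2e^{-b}.\tag{6.4}$$

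*A directional field.* Let $G=\partial^\delta h(y)$ and fix a unit vector $v$. Take

$$t=\frac{\langle v,y-z\rangle-\gamma\sigma_G(v)}\eta,\qquad a=\sqrt{2b},\qquad V=-\theta(t)v.$$

We have $\langle g(z),v\rangle-\sigma_G(v)\le2L\,\pi_z\{|x-y|>\delta\}$. So the integrand in (6.2) is at least

$$t\theta-\theta'-2\sqrt n\;\pi_z\{|x-y|>\delta\}.$$

The point $P(z)$ lies on the segment $[y,z]$. For $|z-y|<7\delta/8$, (4.2) therefore bounds the subtracted term by $6\sqrt n\,s^2/\eta^2\le e^{-2b}$. For the remaining $z$ we use (6.4). Altogether,

$$\int(t-a)\mathbf 1_{\{t\ge2a\}}\,d\nu'\le5e^{-b}.$$

By (4.4), $\mathbb E_\nu t\le2a+5\le8\sqrt b$. By (6.1), this means

$$\langle v,(y-\bar x)/\gamma\rangle-\sigma_G(v)\le8\eta\sqrt b/\gamma\le\varepsilon/2.$$

The claim follows because $v$ is arbitrary and $G$ is compact and convex. ∎

> **Algorithm 2.** Let $\mu_0=\mathsf N(y_0,\gamma TI)$. For $k=1,\dots,N$:
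>
> 1. Let $\hat x_k$ be the average of $4N$ independent draws from $\mu_{k-1}$.
> 2. Set $y_k=\operatorname{prox}_{\gamma r}(\hat x_k)$.
> 3. Let $\mu_k=\mu_{k-1}^+$, the law obtained from Algorithm 1 with $\varphi=|\cdot-y_k|^2/(2\gamma)$.
>
> Return $y_\kappa$, with $\kappa$ uniform on $\{1,\dots,N\}$.

The law $\mu_k$ is a function of the stored centers $y_1,\dots,y_k$. To draw from it, start from $\mu_0$ and replay the $k$ steps with fresh randomness.

**Theorem 6.3.** Let Assumptions 1–3 hold in the unrestricted model, and let $\lambda\le2^{-13}\varepsilon/L$. Then $Cn^5N_0^3\,e^{Cn\lambda^2}$ lower level solves give a point of $S_{\varepsilon,\delta}$ with probability at least $3/4$.

*Proof.* By Proposition 6.1 we may assume $\lambda\ge1/(8\sqrt n)$. We run Algorithm 2 and track

$$\mathcal E(y,\mu):=r(y)+\mathbb E_\mu\tilde h+T\,\mathrm{KL}\big(\mu\|\mathsf N(y,\gamma TI)\big)-\inf\Psi+L\delta+nT.$$

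By (2.2), the entropy term is at least $\mathbb E_\mu|x-y|^2/(4\gamma)-nT$. Young's inequality gives

$$\tilde h(x)\ge h(y)-\beta-2\gamma L^2-|x-y|^2/(8\gamma),$$

and $\beta+2\gamma L^2\le L\delta$. Consequently

$$\mathcal E(y,\mu)\ge\mathbb E_\mu|x-y|^2/(8\gamma).\tag{6.5}$$

Write $\mathcal E_k=\mathcal E(y_k,\mu_k)$. Then $\mathcal E_0\le\bar{\mathcal E}:=\Delta+2L\delta+nT$.

*One iteration.* Let $e_k$ be $\hat x_k$ minus the mean of $\mu_{k-1}$. By (6.5),

$$\mathbb E|e_k|^2\le2\gamma\,\mathbb E\mathcal E_{k-1}/N.$$

The point $y_k$ minimizes the $\gamma^{-1}$-strongly convex function $\mathcal E(\cdot,\mu_{k-1})-\langle e_k,\cdot\rangle/\gamma$. Hence $\mathcal E(y_k,\mu_{k-1})\le\mathcal E_{k-1}+|e_k|^2/(2\gamma)$.

For fixed $y$, the function $\mathcal E(y,\cdot)$ equals $T\,\mathrm{KL}(\cdot\|\tilde\pi)$ up to a constant. Let $I_k$ be the Fisher information in step 3 of iteration $k$. Lemma 4.3, applied for each fixed sequence of centers, gives

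$$\mathbb E\mathcal E_k+\frac{Ts^2}{C\Lambda}\,\mathbb EI_k\le\Big(1+\frac1N\Big)\mathbb E\mathcal E_{k-1}+Te^{C\Lambda}\zeta^2.\tag{6.6}$$

*Parameters.* Choose first $C'$ and then $C''$ large, and set

$$\zeta=e^{-C''b}/n,\qquad N=\big\lceil e^{C'b}\eta^2\bar{\mathcal E}/(Ts^2)\big\rceil.$$

Since $\Lambda\le Cb$ and $\eta^2/s^2\le n\ell+9\sqrt n\,e^{2b}$, we have $NTe^{C\Lambda}\zeta^2\le\bar{\mathcal E}$. So (6.6) gives $\mathbb E\mathcal E_k\le2e\bar{\mathcal E}$ for all $k\le N$. Summing (6.6), and using $\gamma\varepsilon^2\ge T$ from (6.1), we obtain

$$\mathbb E[\eta^2I_\kappa]\le Cb\,e^{-C'b},\qquad\mathbb E|e_\kappa|^2\le Ce^{-C'b}\gamma^2\varepsilon^2.$$

*Stationarity.* With probability at least $7/8$, both $\eta^2I_\kappa\le e^{-4b}$ and $|e_\kappa|\le\gamma\varepsilon/2$. Since $(\hat x_\kappa-y_\kappa)/\gamma\in\partial r(y_\kappa)$, Lemma 6.2 then shows that $y_\kappa\in S_{\varepsilon,\delta}$.

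*Cost.* Algorithm 1 is called at most $4N^3$ times. As $T\ge\varepsilon\delta/(8n)$, we have $\bar{\mathcal E}/T\le CN_0$. Thus $N\le e^{Cb}n\log(en)N_0$ and $m\le e^{Cb}n\log(en)$. Lemma 4.2 bounds the expected cost, and we stop at eight times that bound. ∎

## 7 Lower bounds and the largest admissible error

The following bounds apply to all randomized adaptive algorithms that access the lower level only through the solver.

**Theorem 7.1.** Let $L\ge6\varepsilon$, $\Delta\ge16\varepsilon\delta$ and $\lambda\le1$. Suppose that an algorithm solves every instance with at most $Q$ solves.

(a) In the unrestricted model, if $n\ge12$, then $Q\ge\frac14e^{n\lambda^2/512}$.

(b) In the feasible model, if $n\lambda\ge256$, then $Q\ge\frac14\,2^{n\lambda/256}$.

The hard instances are deterministic and convex.

*Proof.* Any Lipschitz $h$ arises in (1.1) from $g(x,y)=\frac12(x-h(y))^2$, $r_2=0$ and $F(x)=x$. We take $y_0=0$, a random $h$ and a fixed reference function $h_0$. The solver returns $h_0(y)$ if $|h(y)-h_0(y)|\le\beta$, and $h(y)$ otherwise.

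Fix the random seed of the algorithm and run it against $h_0$. Its queries and output do not depend on $h$. The true run coincides with this one unless some query has $|h-h_0|>\beta$. Therefore

$$\tfrac34\le Q\sup_{y\in\mathcal D}\mathbb P\{|h(y)-h_0(y)|>\beta\}+\sup_{\hat y}\mathbb P\{\operatorname{dist}(\hat y,S_{\varepsilon,\delta})\le\delta\}.\tag{7.1}$$

(a) Let $r=0$, let $v$ be uniform on the unit sphere, and put

$$h(y)=2\varepsilon|y-4\delta v|,\qquad h_0(y)=2\varepsilon(|y|^2+16\delta^2)^{1/2}.$$

These agree at $0$. Elsewhere, $|h(y)-h_0(y)|\le16\varepsilon\delta\,|\langle y/|y|,v\rangle|$. For unit $u$ we have the spherical cap bound $\mathbb P\{\langle u,v\rangle\ge t\}\le e^{-nt^2/2}$. So the first supremum in (7.1) is at most $2e^{-n\lambda^2/512}$.

If $|y-4\delta v|\ge2\delta$, every element of $\partial^\delta h(y)$ has component at least $\sqrt3\,\varepsilon$ along $y-4\delta v$. Success therefore requires $|\hat y-4\delta v|\le3\delta$, and hence $\langle\hat y/|\hat y|,v\rangle\ge1/2$. This has probability at most $e^{-n/8}\le1/4$, and (7.1) gives the claim.

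(b) Let $k=\lfloor n\lambda/256\rfloor$, $a=4\delta\sqrt{2k}$ and $\alpha=\varepsilon/\delta$. Write $y(I)=\sum_{i\in I}y_i$. Let $r(y)=\frac\alpha2|y|^2$ on the simplex $\{y\ge0:\sum_iy_i\le a\}$, and $r=+\infty$ outside it. For a uniformly random set $J$ of $2k$ coordinates, put

$$h(y)=-\frac{\alpha a}k\min_{I\subset J,\,|I|=k}y(I),\qquad h_0=0.$$

The function $h$ is convex and $4\sqrt2\,\varepsilon$-Lipschitz, and $\inf\Psi\ge-16\varepsilon\delta$.

A feasible $y$ has at most $n/8$ coordinates above $8a/n$. The probability that $J$ contains $k$ or more of them is at most $\binom{2k}k8^{-k}\le2^{-k}$. Otherwise,

$$|h(y)|\le8\alpha a^2/n=256\,\varepsilon\delta k/n\le\beta.$$

So the first supremum in (7.1) is at most $2^{-k}$.

We claim that $y(J)>a/2$ for every $y\in S_{\varepsilon,\delta}$. For such $y$ there is a vector

$$e=u+\alpha y+t\mathbf 1-w,\qquad|e|\le\varepsilon,$$

with $u\in\partial^\delta h(y)$, $t\ge0$, $w\ge0$ and $w_iy_i=0$. Moreover, $t>0$ only if $\sum_iy_i=a$. The vector $u$ is supported on $J$, and $u(J)=-\alpha a=-4\varepsilon\sqrt{2k}$.

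Suppose that $y(J)\le a/2$. Summing over $J$ gives

$$-\varepsilon\sqrt{2k}\le e(J)\le-2\varepsilon\sqrt{2k}+2kt,$$

so $t\ge\varepsilon/\sqrt{2k}$. Then $y(J^c)\ge a/2$, and

$$\varepsilon^2\ge\sum_{i\notin J,\ y_i>0}(\alpha y_i+t)^2\ge4\alpha t\,y(J^c)\ge8\varepsilon^2.$$

This contradiction proves the claim.

Projecting $\hat y$ onto the simplex does not increase its distance to $S_{\varepsilon,\delta}$, so we may assume that $\hat y$ is feasible. Success requires $\hat y(J)\ge a/2-\delta\sqrt{2k}=a/4$. By Markov's inequality this has probability at most $8k/n\le1/4$. Now (7.1) gives $Q\ge2^{k-1}$. ∎

**Corollary 7.2.** Let $L\ge6\varepsilon$, $\Delta\ge16\varepsilon\delta$ and $Q\ge CN_0^{16}$. Let $\beta^*(Q)$ be the supremum of the errors $\beta$ for which some algorithm solves every instance with $Q$ solves. Up to universal constants,

$$\beta^*(Q)\asymp\begin{cases}\varepsilon\delta\sqrt{\dfrac{\log Q}n}&\text{in the unrestricted model, if }\log Q\le cn\varepsilon^2/L^2,\\[3mm] \varepsilon\delta\,\dfrac{\log Q}n&\text{in the feasible model, if }\log Q\le cn.\end{cases}$$

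*Proof.* Since $N_0\ge n(L/\varepsilon)^3$, the factors multiplying the exponentials in Theorems 5.3 and 6.3 are at most $\sqrt Q$. These theorems bound $\beta^*$ from below, and Theorem 7.1 bounds it from above. ∎

## 8 Conclusion

Up to polynomial factors, a lower level error $\beta=\lambda\varepsilon\delta$ costs $\exp(\Theta(n\lambda^2))$ solves with unrestricted queries and $\exp(\Theta(n\lambda))$ with feasible ones, in the ranges stated above. Three questions remain open.

- For $p=2$, the prefactor in Theorem 5.3 exceeds $N_0$ by $L/\varepsilon$ and logarithms. We do not know whether this loss is necessary.
- The polynomial factor in Theorem 6.3 has not been optimized.
- For unrestricted queries with $\varepsilon/L\ll\lambda\ll1$, our bounds place the exponent only between $n\lambda^2$ and $n\lambda$.

## Appendix A. Technical Proofs

### A.1 Proof of Lemma 4.1

Write $\pi_z\propto e^{-\Phi/T}$ with $\Phi=h+\varphi+|\cdot-z|^2/(2\tau)$. Since $\varphi$ has an affine minorant, $\pi_z$ has Gaussian tails and $\varphi$ is $\pi_z$-integrable.

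Fix $y\in\operatorname{dom}\varphi$, and put $x_t=(1-t)x+ty$ for $t\in(0,1)$. A change of variables gives

$$\mathbb E_{\pi_z}e^{-(\Phi(x_t)-\Phi(x))/T}\le(1-t)^{-n}.$$

By Jensen's inequality, $\mathbb E_{\pi_z}[\Phi(x_t)-\Phi(x)]\ge nT\log(1-t)$. Bound $\varphi(x_t)-\varphi(x)$ by $t(\varphi(y)-\varphi(x))$, divide by $t$, and let $t\downarrow0$. Rademacher's theorem and dominated convergence give

$$\mathbb E_{\pi_z}\big[\langle\nabla h(x)+(x-z)/\tau,\ y-x\rangle+\varphi(y)-\varphi(x)\big]\ge-nT.\tag{A.1}$$

First take $y=P(z)$. Since $(z-y)/\tau\in\partial\varphi(y)$, the integrand is at most

$$L|x-y|-\frac{|x-y|^2}\tau\le\frac{\tau L^2}2-\frac{|x-y|^2}{2\tau}.$$

Hence $\mathbb E_{\pi_z}|x-y|^2\le(2n+1)s^2$, which proves (4.2).

Next take $y=P(z+v)$, and put $a=z-x$ and $a'=z+v-y$. Then $y-x=v+a-a'$ and $\nabla U(z)=\mathbb E_{\pi_z}a/\tau$. Using $2\langle a,a-a'\rangle=|a|^2-|a'|^2+|a-a'|^2$, inequality (A.1) becomes

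$$\begin{aligned}\langle\nabla U(z),v\rangle\le{}&nT+\mathbb E_{\pi_z}\langle\nabla h,v\rangle+\mathbb E_{\pi_z}\Big[\langle\nabla h,a-a'\rangle-\frac{|a-a'|^2}{2\tau}\Big]\\&+\Big(\varphi(y)+\frac{|a'|^2}{2\tau}\Big)-\mathbb E_{\pi_z}\Big[\varphi(x)+\frac{|a|^2}{2\tau}\Big].\end{aligned}$$

The third term is at most $\tau L^2/2\le T/2$. The fourth equals $R(z+v)$. The last expectation is at least $R(z)$. This proves (4.3). ∎

### A.2 Proof of Lemma 4.2

Let $w(x)=\mathbb E\big[[D_1]_\Lambda\mid x\big]$. By the Poisson generating function, a proposal $x$ is accepted with probability $e^{-\Lambda-w(x)}\ge e^{-2\Lambda}$. Thus $\hat\pi_z\propto e^{-w}q_z$ and $\hat\pi_z\le e^{2\Lambda}q_z$. Each round uses $4\Lambda m$ solves in expectation, so Wald's identity gives the cost bound.

Let $u(x)=\mathbb E[D_1\mid x]=(\tilde h(x)-\mathbb E_{q_z}\tilde h)/T$ and $f=u-w$. Then $\tilde\pi_z\propto e^{-f}\hat\pi_z$, and

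$$\begin{aligned}\mathrm{KL}(\hat\pi_z\|\tilde\pi_z)&=\mathbb E_{\hat\pi_z}f+\log\mathbb E_{\hat\pi_z}e^{-f}\\&\le\mathbb E_{\hat\pi_z}[f+e^{-f}-1]\le\tfrac12e^{2\Lambda}\,\mathbb E_{q_z}[f^2e^{|f|}].\end{aligned}\tag{A.2}$$

Define

$$A(x):=2b+T^{-1}\|H(x,\xi)-H(x',\xi)\|_{\bar p},$$

where the norm is taken over $\xi$ and $x'\sim q_z$. Then $|u|\le A$. By (2.3) and the choice of $m$, we have $\|D_1-u\|_{\bar p}\le C\zeta^{1/\bar p}A(x)$ conditionally on $x$.

The function $A$ is $(L/T)$-Lipschitz. Applying (2.1) to each $H(\cdot,\xi)$ gives

$$\mathbb E_{q_z}A\le2b+C\sqrt{\bar p}\,Ls/T\le2b+C.$$

By (2.1) and (4.1), the set $E=\{A\le\mathbb E_{q_z}A+3\}$ satisfies $q_z(E^c)\le e^{-9\ell/2}\le\zeta^4$.

For $C_0$ large and $x\in E$, we have $|u|\le\Lambda/2$ and $\|D_1-u\|_{\bar p}\le\zeta^{1/\bar p}\Lambda/2$. Therefore

$$|f(x)|\le\mathbb E\big[(|D_1-u|-\Lambda/2)_+\mid x\big]\le\frac{\|D_1-u\|_{\bar p}^{\bar p}}{(\Lambda/2)^{\bar p-1}}\le\frac{\Lambda\zeta}2.$$

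On $E^c$ we use $|f|\le A+\Lambda$. By Cauchy–Schwarz and (2.1),

$$\mathbb E_{q_z}[\mathbf 1_{E^c}f^2e^{|f|}]\le2\zeta^2\big(\mathbb E_{q_z}e^{4(A+\Lambda)}\big)^{1/2}\le e^{C\Lambda}\zeta^2.$$

Inserting both estimates in (A.2) proves the claim. ∎

### A.3 Proof of Lemma 4.3

Let $\mu_z$ be the law of $x^-$ given $z$, and let $\tilde\nu=\tilde\pi*\mathsf N(0,s^2I)$. The chain rule and the data processing inequality give

$$\mathrm{KL}(\mu\|\tilde\pi)=\mathrm{KL}(\nu\|\tilde\nu)+\int\mathrm{KL}(\mu_z\|\tilde\pi_z)\,d\nu,$$

$$\mathrm{KL}(\mu^+\|\tilde\pi)\le\mathrm{KL}(\nu\|\tilde\nu)+\int\mathrm{KL}(\hat\pi_z\|\tilde\pi_z)\,d\nu.$$

Differentiating under the integral sign shows that

$$\nabla\log\nu+\nabla\tilde U/T=(\mathbb E_{\mu_z}x-\mathbb E_{\tilde\pi_z}x)/s^2.$$

In view of Lemma 4.2, it suffices to prove

$$|\mathbb E_{\mu_z}x-\mathbb E_{\tilde\pi_z}x|^2\le C\Lambda s^2\,\mathrm{KL}(\mu_z\|\tilde\pi_z).\tag{A.3}$$

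By (2.1), Jensen's inequality and $Ls\le T$, the density $\tilde\pi_z/q_z$ has norm at most $e^{2b+1}$ in $L^2(q_z)$. For a unit vector $v$, Cauchy–Schwarz and (2.1) then give

$$\tilde\pi_z\{|\langle v,x-\mathbb E_{q_z}x\rangle|>ts\}\le\min\{1,\sqrt2\,e^{2b+1-t^2/4}\}.$$

So $\langle v,x\rangle$ is sub-Gaussian under $\tilde\pi_z$, with

$$\log\mathbb E_{\tilde\pi_z}e^{t\langle v,\,x-\mathbb E_{\tilde\pi_z}x\rangle}\le C\Lambda s^2t^2.$$

Applying (2.2) and optimizing over $t$ and $v$ proves (A.3). ∎
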